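\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\SSS}{\mathbb S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\nj}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\mathcal E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal condition numbers for intensity measurements]{Optimal $\ell_1$ Condition Numbers for Intensity Measurements in Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Peng, Han and Huang showed that the $\ell_1$ condition number of the intensity map $x\mapsto|Ax|^2$, for an $m\times d$ matrix $A$ with $m\ge3$ and $d\ge2$, is at least $m\tan\frac{\pi}{2m}$ over $\R$ and at least $2$ over $\C$. We determine how far these bounds can be raised as functions of $m$ alone. Over $\R$ we prove the bound $m\tan\frac{\pi}{2m}\sec\frac{\pi}{2m}$. For $d=2$ it is attained exactly by the harmonic frames with $m$ odd, and for even $m$ the harmonic frame is never optimal. Over $\C$ we prove the bound $2+cm^{-3/2}$, and for every $\eta>0$ we show that some $m\times2$ matrix has condition number at most $2+C_\eta m^{-3/2+\eta}$ once $m$ is large. Two geometric results follow. For odd $m$, the regular $m$-gon has the least geometric dilation among plane $m$-gons. In $\R^3$, the best one-sided approximation of the ball by a zonotope with $n$ segments and the same mean width has error $n^{-3/2+o(1)}$, although the two-sided error is known to be at least $cn^{-5/4}$.
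\end{abstract}

\maketitle

\section{Introduction}

\subsection{Phase retrieval}
Let $\HH\in\{\R,\C\}$ and $A=(a_1,\dots,a_m)^*\in\HH^{m\times d}$ with $d\ge2$. In phase retrieval one observes the intensities
\[
\Psi_A(x)=\bigl(|\nj{a_1,x}|^2,\dots,|\nj{a_m,x}|^2\bigr)
\]
and wants to reconstruct $x\in\HH^d$ up to a unimodular factor, that is, to reconstruct $xx^*$. We ask which $A$ make this reconstruction most stable when the number $m$ of measurements is prescribed.

\subsection{Stability of phase retrieval}
Following Peng, Han and Huang \cite{PHH}, let $L_A$ and $U_A$ be the best constants in
\[
L_A\|xx^*-yy^*\|_*\le\|\Psi_A(x)-\Psi_A(y)\|_1\le U_A\|xx^*-yy^*\|_*,\qquad x,y\in\HH^d,
\]
where $\|\cdot\|_*$ is the nuclear norm. The $\ell_1$ condition number is $\beta_A=U_A/L_A$, with $\beta_A=\infty$ if $L_A=0$. Deleting columns of $A$ restricts $\Psi_A$ to a subspace, so it cannot increase $\beta_A$. The best lower bound that depends only on $m$ is therefore
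\[
\beta_m^{\HH}:=\min_{A\in\HH^{m\times2}}\beta_A .
\]
The minimum exists because $L_A$ is continuous on the compact set $\{U_A=1\}$.

It is proved in \cite[Theorems 4.1 and 4.2]{PHH} that $\beta_m^\C\ge2$ and $\beta_m^\R\ge m\tan\frac\pi{2m}$. The harmonic frame $E_m\in\R^{m\times2}$, with rows $(\cos\frac{j\pi}m,\sin\frac{j\pi}m)$ for $0\le j<m$, does not meet the real bound. By \cite[Theorem 4.3]{PHH}, its condition number is $\frac m2\tan\frac\pi m$ for even $m\ge4$, and for odd $m\ge3$ it is
\begin{equation}\label{eq:bm}
b_m:=m\tan\frac{\pi}{2m}\sec\frac{\pi}{2m}=\frac\pi2+\frac{5\pi^3}{48m^2}+O(m^{-4}).
\end{equation}
The design of optimal sensing matrices is posed as an open problem in \cite[Section 5]{PHH}. For the $\ell_1$ norm it is left open there even when $d=2$.

\subsection{Our contributions}
In the real case we show in Theorem \ref{th:real} that
\[
\beta_m^\R\ge b_m\quad\text{for all }m\ge3,\qquad\text{with equality if and only if $m$ is odd.}
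\]
For odd $m$ the harmonic frame is the only optimal $m\times2$ matrix, up to the obvious symmetries. For even $m$ it is not optimal, and we determine $\beta_m^\R$ up to $O(m^{-3})$.

In the complex case we show in Theorem \ref{th:complex} that
\begin{equation}\label{eq:main}
\beta_m^\C=2+m^{-3/2+o(1)}.
\end{equation}
The main difficulty is the upper bound. On the Bloch sphere, one has to choose points $p_j\in\SSS^2$ and weights $w_j\ge0$ with sum $1$ so that the minimum of $h(u)=\sum_jw_j|\nj{p_j,u}|$ over $\SSS^2$ is close to the mean $1/2$. The natural approach is to make $h$ nearly constant. This cannot give \eqref{eq:main}, since $\|h-\frac12\|_\infty\ge cm^{-5/4}$ always holds, by a theorem of Bourgain, Lindenstrauss and Milman \cite{BLM}. We choose points whose quadrature error is concentrated near one-dimensional Cantor sets, and show that an error of this shape can be made one-sided at little cost. The points are given by explicit conditions, and the weights come from a minimax argument.

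\subsection{Comparison to previous work}
Universal lower bounds for the condition number of the magnitude map $x\mapsto|Ax|$ are due to Xia, Xu and Xu \cite{XXX}. Xu, Xu and Zhang \cite{XXZ} identified the real $m\times2$ design problem for that map with Reinhardt's problem on the diameter of a polygon. The intensity map leads to a different polygon problem, that of geometric dilation. Dumitrescu, Ebbers-Baumann, Gr\"une, Klein and Rote \cite{DEGKR} gave dilation bounds for polygons which are sharp in the centrally symmetric case. For general $m$-gons their method yields $m\tan\frac\pi{2m}$, the same number as in \cite{PHH}. We use the halving pair transformation of \cite{EGK,DEGKR}. The new step is a linear programming argument which shows that, at an optimum, every edge of the transformed polygon touches the same circle.

For $\C^{m\times2}$, Gaussian matrices give $2+O(m^{-1/2})$; see \cite{PHH}, and Sun and Xu \cite{SX} for the version without a logarithm. The strongest earlier tool we know of is the approximation of the ball in $\R^3$ by zonotopes with Hausdorff error $O(m^{-5/4})$. This is due to Bourgain and Lindenstrauss \cite{BL} up to a logarithm, which Siegel \cite{Sie} removed. The one-sided problems go back to Betke and McMullen \cite{BM} and are studied in \cite{BLM,JL}. The upper bounds we know for them are deduced from the two-sided one. Beck and Chen \cite{BC} showed that lattices have a much smaller half-plane discrepancy in $L^1$ than in $L^2$, and this phenomenon motivated our construction. Table \ref{tab} summarizes the comparison.

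\begin{table}[ht]
\renewcommand\arraystretch{1.5}
\caption{Bounds on the optimal condition number.}\label{tab}
\begin{tabular}{|c|c|c|}\hline
 & From earlier work & This paper\\\hline
$\beta^\R_m$, lower bound & $m\tan\frac\pi{2m}$ \cite{PHH} & $b_m$, exact for odd $m$\\
$\beta^\C_m$, lower bound & $2$ \cite{PHH} & $2+cm^{-3/2}$\\
$\beta^\C_m$, upper bound & $2+O(m^{-5/4})$, via \cite{BL,Sie} & $2+O_\eta(m^{-3/2+\eta})$\\\hline
\end{tabular}
\end{table}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\times$ for the cross product, and $\sigma$ for the uniform probability measure on $\SSS^2$. Thus $\int|\nj{v,u}|\dd\sigma(u)=|v|/2$. For $\gamma\in\R^3$ put $e_\gamma(v)=e^{2\pi\ii\nj{\gamma,v}}$. The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

\subsection{Organization}
Section \ref{sec:char} expresses $\beta_A$ through weighted points on a sphere. Sections \ref{sec:real} and \ref{sec:complex} treat the real and the complex case, and can be read independently. Section \ref{sec:disc} lists what remains open. Three Fourier estimates are proved in the appendix.

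\section{Characterizing the condition number: weighted points on a sphere}\label{sec:char}
For $z\in\R^3$ let
\[
\Gamma(z)=\begin{pmatrix}z_1&z_2+\ii z_3\\ z_2-\ii z_3&-z_1\end{pmatrix}.
\]
When $\HH=\R$ we take $z_3=0$ and regard $z$ as a point of $\R^2$. Each $a_j\in\HH^2$ satisfies $a_ja_j^*=\frac{w_j}2(\mathrm{Id}+\Gamma(p_j))$, where $w_j=|a_j|^2$ and $p_j$ is a unit vector. Here $p_j\in\SSS^1$ if $\HH=\R$ and $p_j\in\SSS^2$ if $\HH=\C$, and all pairs $(w_j,p_j)$ with $w_j\ge0$ occur. In the real case the polar angle of $p_j$ is twice that of $a_j$. For an affine hyperplane $\ell$ of $\R^2$ or $\R^3$, respectively, put
\[
D(\ell)=\sum_jw_j\dist(p_j,\ell),\qquad W=\sum_jw_j .
\]

\begin{lemma}\label{le:char}
For every $A\in\HH^{m\times2}$,
\[
L_A=\frac12\min_\ell D(\ell),\qquad U_A=\frac12\Bigl(W+\Bigl|\sum_jw_jp_j\Bigr|\Bigr).
\]
\end{lemma}
\begin{proof}
The matrices $xx^*-yy^*$ are the Hermitian matrices over $\HH$ with one nonnegative and one nonpositive eigenvalue. Those of nuclear norm $1$ are therefore $X=\frac12(\Gamma(u)-c\,\mathrm{Id})$ with $|u|=1$ and $|c|\le1$. For these,
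\[
\sum_j|a_j^*Xa_j|=\frac12\sum_jw_j|\nj{p_j,u}-c|.
\]
Allowing $|c|>1$ does not lower the minimum of the right side, which gives $L_A$. By convexity the maximum over $|c|\le1$ is attained at $c=\pm1$, which gives $U_A$.
\end{proof}

\section{The condition number in the real case}\label{sec:real}
We define $b_m$ by \eqref{eq:bm} for all $m\ge3$.

\begin{theorem}\label{th:real}
Let $m\ge3$, $d\ge2$ and $A\in\R^{m\times d}$. Then $\beta_A\ge b_m$. For $d=2$, equality holds if and only if $m$ is odd and $A$ is obtained from $E_m$ by permuting rows, changing signs of rows, and multiplying on the right by a nonzero multiple of an orthogonal matrix.
\end{theorem}
\begin{proof}See Section \ref{pf:real}.\end{proof}

\begin{corollary}\label{co:even}
For even $m\ge4$ one has $b_m<\beta^\R_m\le b_{m-1}$ and $\beta_m^\R<\beta_{E_m}$. In particular, for $m$ of either parity,
\[
\beta_m^\R=\frac\pi2+\frac{5\pi^3}{48m^2}+O(m^{-3}).
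\]
\end{corollary}

The geometric dilation of a simple closed curve is the supremum, over pairs of distinct points on it, of the length of the shorter arc between them divided by their distance.

\begin{corollary}\label{co:poly}
Every simple closed plane polygon with $m$ edges has geometric dilation at least $b_m$. For odd $m$ the regular $m$-gon attains this bound.
\end{corollary}

Both corollaries are proved in Section \ref{pf:cor}.

\subsection{Proof of Theorem \ref{th:real}}\label{pf:real}
Let $F(x)=\tan x\sec x=x+\frac56x^3+\cdots$, so that $b_m=mF(\frac\pi{2m})$. The Taylor coefficients of $F$ are nonnegative. Hence $F$ is strictly convex on $[0,\frac\pi2)$ and $b_m$ is strictly decreasing in $m$. We begin with a standard property of lines of least absolute deviation.

\begin{lemma}\label{le:median}
Suppose that $\min D>0$. Then every minimizing line contains two distinct points of positive weight, and each of its open sides has total weight less than $W/2$.
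\end{lemma}
\begin{proof}
If a minimizing line contains at most one such point, rotate it about that point, or about any of its points if there is none. For small angles $\theta$ no point of positive weight changes side. So $D$ has the form $a\cos\theta+a'\sin\theta$ with $a>0$, which has no local minimum at $0$. If an open side has weight at least $W/2$, a small translation into that side does not increase $D$. It produces a minimizing line with no point of positive weight, which has just been excluded.
\end{proof}

A \emph{chord} is a line through two distinct points $p_j$.

\begin{lemma}\label{le:tangent}
Let $p_1,\dots,p_m\in\SSS^1$ be distinct and let all $w_j$ be positive. Suppose that $\min D=1$ and that $m$ distinct chords attain this minimum. Then $W\ge b_m$. Equality holds if and only if $m$ is odd, the $p_j$ form a regular $m$-gon, and the weights are equal.
\end{lemma}
\begin{proof}
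Identify $\R^2$ with $\C$. Let $\varphi:\R\to\R$ be a nondecreasing right-continuous step function with $\varphi(t+W)=\varphi(t)+2\pi$, such that $e^{\ii\varphi}$ equals $p_j$ for time $w_j$ in each period. Define $\psi(t)$ and $\delta(t)\in[-\frac\pi2,\frac\pi2]$ by
\[
\varphi(t)=\psi(t)-\tfrac\pi2+\delta(t),\qquad\varphi(t+\tfrac W2)=\psi(t)+\tfrac\pi2-\delta(t),
\]
and put
\[
\ell_t=\{x:\nj{x,e^{\ii\psi(t)}}=\sin\delta(t)\},\qquad z(t)=\int_t^{t+W/2}e^{\ii\varphi}-\int_{t+W/2}^{t+W}e^{\ii\varphi}.
\]
The line $\ell_t$ passes through $e^{\ii\varphi(t)}$ and $e^{\ii\varphi(t+W/2)}$. The integrands of the two integrals lie on opposite closed sides of $\ell_t$, and the two intervals have equal length. Therefore
\begin{equation}\label{eq:z}
D(\ell_t)=\nj{z(t),e^{\ii\psi(t)}}.
\end{equation}
Away from the jumps, $z'=4\ii e^{\ii\psi}\cos\delta$. Shifting $t$ by $W/2$ adds $\pi$ to $\psi$, changes the sign of $\delta$, and preserves $\ell_t$.

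Every minimizing chord is one of the lines $\ell_t$. Indeed, after a shift of time its two points occupy intervals $[0,w)$ and $[w+s_1,W-s_2)$, where $s_1,s_2<W/2$ by Lemma \ref{le:median}. The second interval then meets $[W/2,W/2+w)$.

Modulo $W/2$, the line $\ell_t$ can change only at the $m$ jump times of $\varphi$. Since it takes at least $m$ values, these times are distinct modulo $W/2$ and every $\ell_t$ is a minimizing chord. In particular $D(\ell_t)=1$ and $|\delta(t)|<\frac\pi2$ for all $t$. List the jump times of $\psi$ as $\dots<t_0<t_1<\cdots$, so that $t_{i+m}=t_i+W/2$, and let $\psi_i,\delta_i$ be the values on $[t_i,t_{i+1})$. At $t_i$ exactly one of $\varphi(t)$ and $\varphi(t+W/2)$ jumps. Hence
\[
\alpha_i:=\psi_i-\psi_{i-1}=|\delta_i-\delta_{i-1}|\in(0,\pi),\qquad\sum_{i=1}^m\alpha_i=\pi,\qquad\delta_{i+m}=-\delta_i .
\]

By \eqref{eq:z} and the continuity of $z$, the vector $z(t_i)$ has inner product $1$ with both $e^{\ii\psi_{i-1}}$ and $e^{\ii\psi_i}$. So
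\[
z(t_i)=e^{\ii\psi_i}\bigl(1-\ii\tan\tfrac{\alpha_i}2\bigr)=e^{\ii\psi_{i-1}}\bigl(1+\ii\tan\tfrac{\alpha_i}2\bigr).
\]
Comparing $z(t_{i+1})-z(t_i)$ with the formula for $z'$ gives
\begin{equation}\label{eq:dt}
4(t_{i+1}-t_i)=\bigl(\tan\tfrac{\alpha_i}2+\tan\tfrac{\alpha_{i+1}}2\bigr)\sec\delta_i .
\end{equation}
We sum over $m$ consecutive indices and obtain
\[
W=\sum_{i=1}^m\tan\frac{\alpha_i}2\cdot\frac{\sec\delta_i+\sec(-\delta_{i-1})}2\ \ge\ \sum_{i=1}^mF\Bigl(\frac{\alpha_i}2\Bigr)\ \ge\ mF\Bigl(\frac\pi{2m}\Bigr).
\]
The first inequality is the convexity of $\sec$, and the second is that of $F$.

Equality holds exactly when $\alpha_i=\pi/m$ and $\delta_i=-\delta_{i-1}$ for all $i$. In that case $|\delta_i|=\frac\pi{2m}$, so $\delta_m=-\delta_0$ forces $m$ to be odd. The function $\varphi$ then jumps at every second $t_i$, each time by $2\pi/m$, and the $t_i$ are equally spaced by \eqref{eq:dt}. This gives a regular $m$-gon with equal weights. Conversely, for odd $m$ that configuration has $\alpha_i=\pi/m$ and $\delta_i=\pm\frac\pi{2m}$ with alternating signs.
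\end{proof}

\begin{proof}[Proof of Theorem \ref{th:real}]
We claim that for any $m\ge3$ points of $\SSS^1$ with nonnegative weights, not all zero,
\begin{equation}\label{eq:claim}
W\ge b_m\min D,
\end{equation}
with equality exactly in the case described in Lemma \ref{le:tangent}. The theorem follows by reducing to $d=2$ and applying Lemma \ref{le:char}, because $\sum_jw_jp_j=0$ in the equality case.

We use induction on $m$. Suppose that only $k<m$ distinct points carry positive weight. Then \eqref{eq:claim} holds strictly: for $k\le2$ we have $\min D=0$, and for $k\ge3$ we use $b_k>b_m$. So assume that the $p_j$ are distinct and that $\min D=1$. Keep the points fixed, let the weights vary, and set
\[
\mathcal P=\{w\in\R^m_{\ge0}:D_w(\ell)\ge1\text{ for every chord }\ell\}.
\]
Each $w\in\mathcal P$ has at least three positive entries, so $\min D_w>0$. By Lemma \ref{le:median}, it follows that $\min D_w\ge1$.

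The total weight attains its minimum over the polyhedron $\mathcal P$ on a compact face. Let $w^*$ be a vertex of this face. If $w^*$ has a zero entry, its total weight exceeds $b_m$ by the case already treated. Otherwise at least $m$ chord constraints are active at $w^*$, and Lemma \ref{le:tangent} applies. This proves \eqref{eq:claim}.

If $W=b_m$, then every such vertex has total weight $b_m$. By Lemma \ref{le:tangent}, $m$ is odd, the points form a regular $m$-gon, and the face is the single point with all entries $b_m/m$. Conversely, for a regular odd $m$-gon with equal weights, Lemma \ref{le:median} and symmetry show that the minimizing lines are the $m$ chords closest to the centre. Lemma \ref{le:tangent} then gives equality.
\end{proof}

\subsection{Proofs of Corollaries \ref{co:even} and \ref{co:poly}}\label{pf:cor}
\begin{proof}[Proof of Corollary \ref{co:even}]
The strict lower bound follows from Theorem \ref{th:real}. Appending a zero row to $E_{m-1}$ gives the upper bound, and the expansion follows from \eqref{eq:bm}.

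Let $m\ge6$, $x=\frac\pi{2(m-1)}$ and $y=\frac\pi m$, so that $x\le\frac\pi{10}$ and $x\le\frac35y$. The function $(F(x)-x)/x^3$ is increasing and is less than $0.9$ at $\frac\pi{10}$. Hence
\[
\frac2\pi b_{m-1}=\frac{F(x)}x<1+0.9x^2<1+\frac{y^2}3<\frac{\tan y}y=\frac2\pi\beta_{E_m}.
\]
For $m=4$ take the rows $(\sqrt5,0)$, $(0,\sqrt{15})$ and $(3,\pm2)$. The points are $(1,0)$, $(-1,0)$ and $(\frac5{13},\pm\frac{12}{13})$, with weights $5,15,13,13$. Thus $W=46$ and $\sum_jw_jp_j=0$. On the chords, $D$ takes the values $24$, $\frac{310}{13}$, $\frac{92}{\sqrt{13}}$ and $\frac{138}{\sqrt{13}}$. Therefore $\beta_A=\frac{299}{155}<2=\beta_{E_4}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:poly}]
Let the edge vectors be $w_jp_j$, let $\gamma$ be an arclength parametrization, and put $z(t)=2(\gamma(t+\frac W2)-\gamma(t))$. By \eqref{eq:claim} there is a line $\ell=\{\nj{x,u}=c\}$, with $|u|=1$, such that $D(\ell)\le W/b_m$. For every $t$,
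\[
|\nj{z(t),u}|=\Bigl|\int_t^{t+W/2}(\nj{\gamma',u}-c)-\int_{t+W/2}^{t+W}(\nj{\gamma',u}-c)\Bigr|\le D(\ell).
\]
Since $z(t+\frac W2)=-z(t)$, some $z(t)$ is parallel to $u$. For this $t$ the dilation is at least $W/|z(t)|\ge b_m$.

For the regular odd $m$-gon, \eqref{eq:z} gives $|z(t)|\ge\min D=W/b_m$ for all $t$. The dilation of a convex curve is attained by a pair of points that halves its length \cite[Lemma 1]{DEGKR}, so it equals $b_m$.
\end{proof}

\section{The condition number in the complex case}\label{sec:complex}

\begin{theorem}\label{th:complex}
There is $c>0$ such that $\beta_A\ge2+cm^{-3/2}$ for all $d\ge2$ and $A\in\C^{m\times d}$. Conversely, for every $\eta>0$ and all sufficiently large $m$, there is $A\in\C^{m\times2}$ with $\beta_A\le2+C_\eta m^{-3/2+\eta}$.
\end{theorem}

We deduce this from a statement about zonotopes. For a sign $\tau\in\{+,-\}$ let
\[
\varepsilon_\tau(n)=\min\ \max_{u\in\SSS^2}\ \tau\Bigl(\frac12-\sum_{j=1}^nw_j|\nj{p_j,u}|\Bigr),
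\]
where the minimum is over $p_1,\dots,p_n\in\SSS^2$ and weights $w_j\ge0$ with sum $1$. The sum is the support function of the zonotope $\sum_j[-w_jp_j,w_jp_j]$, which has mean width $1$. So among zonotopes in $\R^3$ with $n$ segments and mean width $1$, the largest inradius is $\frac12-\varepsilon_+(n)$ and the least circumradius is $\frac12+\varepsilon_-(n)$.

\begin{theorem}\label{th:zono}
There is $c>0$ such that, for both signs $\tau$, all $\eta>0$ and all $n\ge1$,
\[
c\,n^{-3/2}\le\varepsilon_\tau(n)\le C_\eta\,n^{-3/2+\eta}.
\]
\end{theorem}
\begin{proof}See Sections \ref{pf:lower} and \ref{pf:upper}.\end{proof}

\subsection{Proof of Theorem \ref{th:complex}}
For the lower bound assume $d=2$ and $W=1$, and use only planes through the origin in Lemma \ref{le:char}. This gives $\beta_A\ge(\frac12-\varepsilon_+(m))^{-1}\ge2+4\varepsilon_+(m)$.

For the upper bound let $n=\lfloor m/2\rfloor$ and take a configuration attaining $\varepsilon_+(n)$. Give the weight $w_j/2$ to each of $p_j$ and $-p_j$, and add a zero row if $m$ is odd. Then $U_A=\frac12$. Since $\frac12(|t-c|+|-t-c|)\ge|t|$ for all real $t$ and $c$, every plane satisfies $D(\ell)\ge\frac12-\varepsilon_+(n)$. Hence $\beta_A\le(\frac12-\varepsilon_+(n))^{-1}$. Theorem \ref{th:zono} now gives both assertions. \qed

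\subsection{Proof of the lower bound in Theorem \ref{th:zono}}\label{pf:lower}
For a positive definite $3\times3$ matrix $G$, a change of variables on the sphere gives
\[
|Gx|=2\int|\nj{x,Gu}|\dd\sigma(u)=\frac2{\det G}\int\frac{|\nj{x,u}|}{|G^{-1}u|^4}\dd\sigma(u).
\]
Take $G^2=(1+t)\mathrm{Id}-qq^\top$ with $q\in\SSS^2$ and $0<t<1$. For $x\in\SSS^2$ we get
\[
\sqrt{t+|x\times q|^2}=\int|\nj{x,u}|\,\frac{2t^{3/2}(1+t)}{(t+\nj{q,u}^2)^2}\dd\sigma(u).
\]
Apply $-4t^{3/2}\partial_t^2$ and set $t=h^2$, where $h=1/(2\sqrt n)$. The result is
\[
f_q(x):=\Bigl(1+\frac{|x\times q|^2}{h^2}\Bigr)^{-3/2}=\int|\nj{x,u}|\,k_q(u)\dd\sigma(u),\qquad|k_q(u)|\lesssim h^{-2}\Bigl(1+\frac{\nj{q,u}^2}{h^2}\Bigr)^{-2}.
\]
Direct integration gives $\int f_q\dd\sigma=h^2/(1+h^2)$.

Given $p_1,\dots,p_n$, choose a maximal $h$-separated subset, and let $f$ and $k$ be the sums of $f_q$ and $k_q$ over it. Then $f(p_j)\ge2^{-3/2}$ for all $j$, whereas $\bar f:=\int f\dd\sigma\le nh^2=\frac14$. So $f(p_j)-\bar f\ge\frac1{10}$. Each band $\{q:lh\le|\nj{q,u}|<(l+1)h\}$ contains $O(1/h)$ points of the subset, because its $h$-neighbourhood has area $O(h)$. Summing over $l\ge0$ gives $\|k\|_\infty\lesssim h^{-3}$.

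Since $\int k\dd\sigma=2\bar f$, the measure $\mathrm d\nu=(1-\tau c_0h^3(k-2\bar f))\dd\sigma$ is a probability measure if $c_0>0$ is a small absolute constant. For every $j$,
\[
\tau\Bigl(\frac12-\int|\nj{p_j,u}|\dd\nu(u)\Bigr)=c_0h^3\bigl(f(p_j)-\bar f\bigr)\ge\frac{c_0h^3}{10}.
\]
Averaging with the weights $w_j$ shows that $\varepsilon_\tau(n)\ge c_0h^3/10$. \qed

\subsection{Proof of the upper bound in Theorem \ref{th:zono}}\label{pf:upper}
Fix an integer $J\ge30$. Let $B$ be a power of $2$ that is large in terms of $J$, and put
\[
N=B^{J/3},\qquad R=N/B^6,\qquad\kappa=B^{1/J},\qquad T=B/\kappa .
\]
In this subsection implicit constants may depend on $J$, but not on $B$. A quantity is \emph{negligible} if it is $O_L(B^{-L})$ for every $L$, uniformly in the other parameters. Let $\Sigma=\{v\in\R^3:\frac12\le|v|\le2\}$. We will prove the following dual statement.

\begin{lemma}\label{le:dual}
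There is a set $X\subset\Sigma$ of at most $N^2B^{10}$ points with the following property. For each sign $\tau$ and each probability measure $\nu$ on $\SSS^2$, the function
\begin{equation}\label{eq:g}
g(v)=\tau\int|\nj{v,u}|\dd(\sigma-\nu)(u)
\end{equation}
satisfies $\min_{x\in X}g(x/|x|)\lesssim B^{13}N^{-3}$.
\end{lemma}

Assume the lemma. By the minimax theorem there are weights $w_x\ge0$ with sum $1$ such that
\[
\tau\Bigl(\frac12-\sum_{x\in X}w_x|\nj{x/|x|,u}|\Bigr)\lesssim B^{13-J}\qquad\text{for all }u\in\SSS^2 .
\]
For large $n$, take the largest power $B$ of $2$ with $B^{2J/3+10}\le n$. Then $\varepsilon_\tau(n)\lesssim n^{-(J-13)/(2J/3+10)}$. The exponent tends to $-3/2$ as $J\to\infty$, which proves the upper bound.

The proof of Lemma \ref{le:dual} is a bootstrap. The error made in sampling $g$ near $X$ is controlled by the largest mass $\Theta$ that $\sigma+\nu$ gives to a set in a certain family of thin Cantor sets. If $g$ is positive on $X$, then its samples are small, because $g$ has mean zero. These samples in turn determine the mass of every set in the family, and so bound $\Theta$.

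\medskip\noindent\textbf{The frequency sets.}
For $j\in\Z$ let $x_j$ be the fractional part of $j/J$, and put $\theta_j=(x_j,x_j^2,1)$. A nonzero vector is orthogonal to $\theta_j$ for at most two residue classes of $j$ modulo $J$. By compactness, $\Sigma$ is covered by finitely many open sets $O_i$, each with a union $Z_i\subset\Z$ of at most two residue classes, such that
\[
|\nj{\theta_j,v}|\gtrsim1\qquad(v\in O_i,\ j\notin Z_i).
\]
Choose a smooth radial $\omega\ge0$, supported in $\Sigma$, with $\sum_{r\in2^\Z}\omega(v/r)=1$ for $v\ne0$. Write $\omega=\sum_i\omega_i$ with smooth $\omega_i\ge0$ supported in $O_i\cap\Sigma$. These choices do not depend on $B$.

For $s\in2^\Z$ and a finite set $I\subset\Z$, let $K(s,I)$ consist of the vectors
\begin{equation}\label{eq:digits}
\xi=\sum_{j\in I}t_j\,sB^j\theta_j,\qquad t_j\in\Z,\quad|t_j|\le T .
\end{equation}
We call the $t_j$ digits, and call the largest $j$ with $t_j\ne0$ the leading index. Even if we allow $|t_j|\le2T$, the terms below the leading index $j$ have total length $O(sB^j/\kappa)$. So the digits of an element of $K(s,I)$ are unique, and every such sum satisfies
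\begin{equation}\label{eq:lead}
sB^j\lesssim|\xi|\le2|\xi_3|,\qquad\text{and}\qquad|\nj{\xi,v}|\gtrsim sB^j\quad\text{if }v\in O_i\cap\Sigma,\ j\notin Z_i .
\end{equation}
Each digit in \eqref{eq:digits} takes at most $B$ values.

\medskip\noindent\textbf{The points.}
Fix an even Schwartz function $\rho\ge0$ such that $\hat\rho(0)=1$, $\hat\rho>0$ on $(-1,1)$, and $\hat\rho=0$ elsewhere. For instance, $\hat\rho$ can be the normalized convolution of an even bump function with itself. For $H\ge1$, Poisson summation gives
\[
P_H(y):=\sum_{t\in\Z}\hat\rho(t/H)e^{2\pi\ii ty}=H\sum_{l\in\Z}\rho(H(y-l))\ge0 .
\]
We have $P_H\le3H$. If $H\le N^2$ and $\dist(y,\Z)\ge\kappa/H$, then $P_H(y)$ is negligible. Define
\[
Q_{s,I}(v)=\prod_{j\in I}P_T\bigl(sB^j\nj{\theta_j,v}\bigr)=\sum_{\xi\in K(s,I)}c_\xi e_\xi(v),\qquad M_{s,I}(v)=Q_{s,I}(v)P_{N^2}(Nv_1)P_{N^2}(Nv_2).
\]
Here $0\le c_\xi\le1$ and $c_0=1$.

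The set $I(s)=\{j:B\le sB^j<B^{J+1}\}$ consists of $J$ consecutive integers, so it has at most two elements in each $Z_i$. Call $(s,I)$ \emph{admissible} if $I\subset I(s)$ and $|I(s)\setminus I|\le4$. For such a pair let $Y_{s,I}$ be the set of $v\in\Sigma$ with
\[
\dist(Nv_1,\Z),\ \dist(Nv_2,\Z)\le\frac\kappa{N^2},\qquad\dist\bigl(sB^j\nj{\theta_j,v},\Z\bigr)\le\frac{\kappa^2}B\quad(j\in I).
\]
Then $M_{s,I}\ge0$, and $M_{s,I}$ is negligible on $\Sigma\setminus Y_{s,I}$.

We claim that $Y_{s,I}$ is covered by $O(\kappa^2N^2B^9)$ cubes of side $N^{-3}=B^{-J}$. The pair $(v_1,v_2)$ lies in one of $O(\kappa^2N^2)$ squares of that side. Fix a square, and let $j_0<j_1$ be the endpoints of $I(s)$. Cover the possible values of $v_3$ by $O(B^2)$ intervals of length $1/(sB^{j_0})$. For $j=j_0,\dots,j_1-1$ in turn, cut each interval into $B$ equal parts and keep those containing a possible value of $v_3$. If $j\in I$ and $j\le j_1-2$, then $sB^j<B^{J-1}$, so the contribution of $(v_1,v_2)$ to $sB^j\nj{\theta_j,v}$ varies by $O(1/B)$ on the square. The condition at $j$ then leaves $O(\kappa^2)$ of the $B$ parts. There are at most five other values of $j$. We end with $O(B^2\kappa^{2J}B^5)=O(B^9)$ intervals of length at most $B^{-J}$, which proves the claim.

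Choose one point of $Y_{s,I}$ from each of these cubes that meets it. Replacing $(s,I)$ by $(sB^J,I-J)$ does not change $Y_{s,I}$, so there are only $O(\log B)$ distinct sets $Y_{s,I}$. Let $X$ be the set of points chosen for all of them. Then $|X|\le N^2B^{10}$.

\medskip\noindent\textbf{The bootstrap quantity.}
Fix $\tau$ and $\nu$, let $g$ be as in \eqref{eq:g}, and put $\varepsilon=\min_{x\in X}g(x/|x|)$. The function $g$ is $2$-Lipschitz and positively homogeneous of degree one, and it has mean zero on $\SSS^2$. We may assume that $\varepsilon>16N^{-3}$, since otherwise there is nothing to prove. Then
\begin{equation}\label{eq:pos}
g\ge\varepsilon/2-2\sqrt3N^{-3}\ge\varepsilon/4\qquad\text{on every }Y_{s,I}.
\end{equation}
Let $I_0(s)=\{j:1/B\le sB^j\le R/B\}$, and let $K'(s)$ consist of the elements of $K(s,I_0(s))$ whose digits all satisfy $|t_j|\le T/2$. For $s\in2^\Z$ and $\zeta\in\R^3$ with $R\le|\zeta|\le2R$, put
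\[
S(s,\zeta)=\{u\in\SSS^2:|(\zeta+\xi)\times u|\le1\text{ for some }\xi\in K'(s)\}.
\]
Define
\[
\Theta=\sup_{s,\zeta}\,(\sigma+\nu)\bigl(S(s,\zeta)\bigr),\qquad\Err=B^6N^{-2}\Theta .
\]
We have $R^{-2}\lesssim\Theta\le2$, so negligible quantities are $O(\Err)$.

Below, $\chi$ denotes either the constant $1$ or one of the functions $\chi_r(v)=(1+r)^4e^{-\pi r^2|v|^2}$, $r>0$. Each derivative of $\chi$ is bounded on $\Sigma$ uniformly over these choices. Integrals without an indicated measure are taken over $\R^3$.

\begin{lemma}\label{le:sample}
If $(s,I)$ is admissible and $|\zeta|\le N/B$, then for every $i$,
\[
\Bigl|\int\chi\,\omega_i\,g\,e_\zeta\,(M_{s,I}-Q_{s,I})\Bigr|\lesssim\Err .
\]
\end{lemma}
\begin{proof}
The function $e_\zeta(M_{s,I}-Q_{s,I})$ is a sum of $B^{O(1)}$ exponentials $e_\gamma$ with coefficients in $[0,1]$, where
\[
\gamma=\zeta+Nk+\xi,\qquad0\ne k\in\Z^2\times\{0\},\qquad\xi\in K(s,I).
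\]
By \eqref{eq:lead}, $|\xi|\le2|\xi_3|\le2|Nk+\xi|$. Hence $|\gamma|\asymp N|k|+|\xi|$, and $N\lesssim|\gamma|\le B^{O(1)}$. Put $C_\gamma=\{u\in\SSS^2:|\gamma\times u|\le B\}$. By Lemma \ref{le:fourier}(a), it suffices to prove
\begin{equation}\label{eq:caps}
\sum_\gamma|\gamma|^{-2}(\sigma+\nu)(C_\gamma)\lesssim\Err .
\end{equation}

Consider the terms with $\Lambda\le|\gamma|<2\Lambda$, where $\Lambda=2^lR$ and $l\in\Z$. Only $O(\log B)$ values of $\Lambda$ occur, and all satisfy $\Lambda\gtrsim N$. There are $O(\Lambda^2/N^2)$ possible $k$, and $t_j=0$ whenever $sB^j>B\Lambda$. Sort the terms into groups by prescribing $k$, the at most two digits with $\Lambda/B<sB^j\le B\Lambda$, and, for each lower digit, one of four intervals of length $T/2$ that partition $[-T,T]$. This gives $O(B^2\Lambda^2/N^2)$ groups.

Fix a group and a member $\gamma_0$. For any member $\gamma$, the difference $\gamma-\gamma_0$ has digits of size at most $T/2$, at indices with $sB^j\le\Lambda/B$. Multiply it by $2^{-l}$ and discard the terms with $2^{-l}sB^j<1/B$, whose total length is $O(1/\kappa)$. What remains lies in $K'(2^{-l}s)$. Also $2^{-l}B\lesssim B^{-5}$. It follows that
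\[
C_\gamma\subset S(2^{-l}s,2^{-l}\gamma_0)\qquad\text{for every $\gamma$ in the group.}
\]

Next, each $u\in\SSS^2$ lies in $C_\gamma$ for at most $B^3$ members of the group. To see this, take a unit vector $v\perp u$ and an index $i'$ with $v\in O_{i'}$. If $u\in C_\gamma$, then $|\nj{\gamma,v}|\le B$. Suppose that two distinct members $\gamma,\gamma'$ have the same digits at $\min I(s)$ and at the indices in $Z_{i'}$. The leading index $j$ of $\gamma-\gamma'$ then satisfies $j\notin Z_{i'}$ and $sB^j\ge B^2$. So $|\nj{\gamma-\gamma',v}|\gtrsim B^2$ by \eqref{eq:lead}, and $u$ cannot lie in both sets. Thus a member with $u\in C_\gamma$ is determined by at most three digits.

Each group therefore contributes at most $\Lambda^{-2}B^3\Theta$ to \eqref{eq:caps}. The total is $O(B^5N^{-2}\Theta\log B)$, which is $O(\Err)$.
\end{proof}

\begin{lemma}\label{le:positive}
We have $\varepsilon\lesssim\Err$. Moreover, if $(s,I)$ is admissible, $I\cap Z_i=\emptyset$ and $|\zeta|\le N/B$, then
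\begin{equation}\label{eq:modulated}
\Bigl|\int\chi\,\omega_i\,g\,e_\zeta\,Q_{s,I}\Bigr|\lesssim\Err .
\end{equation}
\end{lemma}
\begin{proof}
Let $(s,I)$ and $i$ be as stated. By \eqref{eq:lead}, every nonzero $\xi\in K(s,I)$ satisfies $|\nj{\xi,v}|\gtrsim B$ on the support of $\omega_i$. So Lemma \ref{le:fourier}(b) shows that $\int\omega_ig(Q_{s,I}-1)$ is negligible. By \eqref{eq:pos}, $\int\omega_i(|g|-g)M_{s,I}$ is negligible as well. Lemma \ref{le:sample}, with $\chi=1$ and $\zeta=0$, now gives
\begin{equation}\label{eq:abs}
0\le\int\omega_i|g|M_{s,I}=\int\omega_ig+O(\Err).
\end{equation}
For every $i$ a suitable pair exists, namely $(1,I(1)\setminus Z_i)$. Hence $\int\omega_ig\ge-O(\Err)$ for all $i$. These finitely many integrals add up to $\int\omega g=0$, so each of them is $O(\Err)$. Returning to \eqref{eq:abs}, we find
\[
\int\omega_i|g|M_{s,I}\lesssim\Err .
\]
Together with Lemma \ref{le:sample}, this proves \eqref{eq:modulated}.

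The constant term of $M_{s,I}$ is $1$ and its other frequencies have length $\gtrsim B$. So $\int\omega_i(M_{s,I}-1)$ is negligible. Choosing $i$ with $\omega_i\ne0$ and using \eqref{eq:pos} in the last display, we get $\varepsilon\lesssim\Err$.
\end{proof}

\begin{lemma}\label{le:mass}
We have $\Theta\lesssim B/R+B^5R^2\Err$.
\end{lemma}
\begin{proof}
Fix $s$ and $\zeta$ with $R\le|\zeta|\le2R$, and write $I_0=I_0(s)$ and $S=S(s,\zeta)$. The set $I_0$ consists of at most $1+\log_BR<J$ consecutive integers. So $K(s,I_0)$ has at most $BR$ elements, each of length $O(R/\kappa)$. Consider
\[
\Phi(u)=-\int e^{-\pi|v|^2}|\nj{v,u}|\,e_\zeta(v)Q_{s,I_0}(v)\dd v .
\]
Expand $Q_{s,I_0}$ and apply Lemma \ref{le:fourier}(c) to each $\gamma=\zeta+\xi$, noting that $|\gamma|\asymp R$. The terms with $|\gamma\times u|>|\gamma|/2$ are negligible. Each other term is nonnegative and comparable to $c_\xi R^{-2}e^{-\pi|\gamma\times u|^2}$. Also $c_\xi\gtrsim1$ for $\xi\in K'(s)$. Up to negligible errors, therefore,
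\[
\Phi\gtrsim R^{-2}\mathbf 1_S,\qquad\int\Phi\dd\sigma\lesssim BR\cdot R^{-4}.
\]
Integrating $\Phi$ against $\sigma+\nu=2\sigma+(\nu-\sigma)$ gives
\[
(\sigma+\nu)(S)\lesssim B/R+R^2|V|,\qquad V:=\int e^{-\pi|v|^2}g\,e_\zeta\,Q_{s,I_0}.
\]
It remains to show that $|V|\lesssim B^5\Err$. By a dyadic decomposition and the homogeneity of $g$,
\begin{equation}\label{eq:V}
V=\sum_{r\in2^\Z}\frac{r^4}{(1+r)^4}\sum_i\int\chi_r\,\omega_i\,g\,e_{r\zeta}\,Q_{rs,I_0}.
\end{equation}
The sum over $r>B$ is negligible, by the decay of the Gaussian. Fix $r\le B$ and $i$, and put
\[
I_1=\{j\in I_0\setminus Z_i:rsB^j\ge B\},\qquad I_2=\{j\in I(rs)\setminus Z_i:sB^j\ge BR\}.
\]
These are disjoint subsets of $I(rs)$. Every $j\in I(rs)$ has $sB^j\ge1$. If such a $j$ lies in neither set, then $j\in Z_i$ or $R/B<sB^j<BR$. There are at most four such indices, so $(rs,I_1\cup I_2)$ is admissible.

An index in $I_0\setminus I_1$ lies in $Z_i$ or satisfies $1/B\le sB^j<B/r$. Hence $|I_0\setminus I_1|\le2+\log_B(B^3/r)$. Expanding $Q_{rs,I_0\setminus I_1}$, we write $e_{r\zeta}Q_{rs,I_0}$ as a sum of at most $B^5/r$ functions $e_{\zeta'}Q_{rs,I_1}$ with coefficients in $[0,1]$. Here $|\zeta'|\le3rR\le N/B$.

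The frequencies of $e_{\zeta'}(Q_{rs,I_1\cup I_2}-Q_{rs,I_1})$ have the form $\zeta'+\xi$, where the leading index $j$ of $\xi$ lies in $I_2$. Then $rsB^j\ge\max(B,BrR)$, so \eqref{eq:lead} gives $|\nj{\zeta'+\xi,v}|\gtrsim B$ on the support of $\omega_i$. By Lemma \ref{le:fourier}(b), these frequencies contribute a negligible amount. Applying \eqref{eq:modulated} to $(rs,I_1\cup I_2)$, we obtain
\[
\Bigl|\int\chi_r\,\omega_i\,g\,e_{\zeta'}Q_{rs,I_1}\Bigr|\lesssim\Err .
\]
So the inner integral in \eqref{eq:V} is $O(B^5\Err/r)$. Since $\sum_{r\in2^\Z}r^3(1+r)^{-4}<\infty$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:dual}]
Substituting $R=N/B^6$ and $\Err=B^6N^{-2}\Theta$ into Lemma \ref{le:mass} gives
\[
\Theta\lesssim B^7/N+\Theta/B .
\]
As $\Theta$ is finite and $B$ is large, $\Theta\lesssim B^7/N$. Lemma \ref{le:positive} then yields $\varepsilon\lesssim\Err\lesssim B^{13}N^{-3}$.
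\end{proof}

\section{Discussion}\label{sec:disc}
We have found the best dimension-free lower bound for the $\ell_1$ condition number exactly for real matrices with $m$ odd, up to $O(m^{-3})$ for real matrices with $m$ even, and up to a factor $m^{o(1)}$ in the excess over $2$ for complex matrices. Several questions remain.

\medskip\noindent\textit{An even number of real measurements.} The signs of the angles $\delta_i$ in Lemma \ref{le:tangent} cannot alternate when $m$ is even. We have not determined the exact value of $\beta_m^\R$ in this case.

\medskip\noindent\textit{The complex optimum.} We do not know whether $\beta_m^\C-2=O(m^{-3/2})$. Our weights are not explicit, and we do not know whether rows of equal norm can reach the exponent $3/2$.

\medskip\noindent\textit{Higher dimensions.} Our lower bounds hold for all $d\ge2$, but we have shown them to be sharp only for $d=2$.

\appendix
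\section{Technical lemma}

\begin{lemma}\label{le:fourier}
Let $f$ be a smooth function supported in $\Sigma$, and let $u\in\SSS^2$, $\gamma\in\R^3$ and $L\in\mathbb N$.
\begin{enumerate}
\item[(a)] One has
\[
\Bigl|\int f(v)|\nj{v,u}|e_\gamma(v)\dd v\Bigr|\le C_L\|f\|_{C^{L+4}}(1+|\gamma|)^{-2}(1+|\gamma\times u|)^{-L}.
\]
\item[(b)] Let $g$ be continuous and positively homogeneous of degree one, with $|g(v)|\le2|v|$. If $|\nj{\gamma,v}|\ge\lambda>0$ on the support of $f$, then $|\int fge_\gamma|\le C_L\|f\|_{C^L}\lambda^{-L}$.
\item[(c)] There is a bounded real function $q$, with $q(t)\sim(2\pi^2t^2)^{-1}$ as $|t|\to\infty$, such that
\[
-\int e^{-\pi|v|^2}|\nj{v,u}|e_\gamma(v)\dd v=e^{-\pi|\gamma\times u|^2}q(\nj{\gamma,u}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (c), rotate so that $u=(0,0,1)$ and $\gamma=(\gamma_1,0,\gamma_3)$.

(a) For $a\le L+2$ and $b\le2$, the distribution $\partial_1^a\partial_3^b(|v_3|f)$ is a measure of total variation $O_L(\|f\|_{C^{L+4}})$. The integral is therefore at most $C_L\|f\|_{C^{L+4}}(1+|\gamma_1|)^{-L-2}(1+|\gamma_3|)^{-2}$, which implies the claim.

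(b) In polar coordinates the integral equals
\[
4\pi\int_{\SSS^2}g(p)\int_0^\infty f(rp)\,r^3e^{2\pi\ii r\nj{\gamma,p}}\dd r\dd\sigma(p).
\]
On every ray that meets the support of $f$ we have $|\nj{\gamma,p}|\ge\lambda/2$. Integrate by parts $L$ times in $r$.

(c) The integral factors, with $q(t)=-\int_\R|y|e^{-\pi y^2}\cos(2\pi ty)\dd y$. The second derivative of $|y|e^{-\pi y^2}$ is twice the Dirac mass at $0$ plus an integrable function. By the Riemann--Lebesgue lemma, $4\pi^2t^2q(t)\to2$.
\end{proof}

\end{document}
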